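# PRESCRIBING THE MORDUKHOVICH SUBGRADIENTS OF THE VALUE FUNCTION IN A PARAMETRIC OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with a linear state equation in $\mathbb R^n$, a parameter function with values in $\mathbb R^k$, a coercive continuously differentiable cost of polynomial growth, and data continuous in time. The components of the Mordukhovich subgradients of the value function at zero that correspond to the parameter function form a nonempty weak\* compact subset of $L^\infty([0,1],\mathbb R^k)$. We prove that all such sets occur if and only if $n\ge k+1$. For $n\ge k+4$, the problem can also be given exactly one solution for every parameter, while the vector supplied by the adjoint equation is placed anywhere in the closed convex hull of the subdifferential. In particular, unique solvability cannot replace inner semicontinuity in Toan's subgradient formula.

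## 1. INTRODUCTION

Fix $1<p<\infty$ and let $q$ be the conjugate exponent. We study the problem of choosing $u\in L^p([0,1],\mathbb R^m)$ and $x\in W^{1,p}([0,1],\mathbb R^n)$ so as to minimize

$$g(x(1))+\int_0^1L\big(t,x(t),u(t),\theta(t)\big)\,dt\tag{1}$$

subject to

$$\dot x(t)=A(t)x(t)+B(t)u(t)+T(t)\theta(t)\ \text{ a.e.},\qquad x(0)=\alpha .\tag{2}$$

The parameter is $w=(\alpha,\theta)\in W=\mathbb R^n\times L^p([0,1],\mathbb R^k)$, and $v$ denotes the last variable of $L$. We write $V(w)$ for the optimal value and $S(w)$ for the solution set. A solution $\bar z=(\bar x,\bar u)\in S(\bar w)$ has the *adjoint vector*

$$\xi(\bar z)=\big(-y(0),\,L_v-T^Ty\big),\qquad \dot y+A^Ty=L_x,\quad y(1)=-g'(\bar x(1)),\tag{3}$$

where the derivatives of $L$ are evaluated along $(\bar z,\bar\theta)$.

Subgradients of value functions in Banach spaces were estimated by Mordukhovich, Nam and Yen [8]. Directional estimates under weakened compactness conditions were recently given by Mao and Ye [6]. For problem (1)–(2), the Fréchet subdifferential was studied in [3, 14]. Toan [13] then proved that the Mordukhovich subdifferential satisfies

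$$\partial V(\bar w)\subset\{\xi(\bar z)\},\tag{4}$$

with equality if $S$ has a locally upper Lipschitzian selection at $(\bar w,\bar z)$. Apart from growth and regularity conditions, that theorem has two hypotheses. The first, called (H3), is the uniform surjectivity of $T(t)$, which forces $n\le k$. The second is $V$-inner semicontinuity: whenever $w_j\to\bar w$ and $V(w_j)\to V(\bar w)$, some sequence $z_j\in S(w_j)$ has a subsequence converging to $\bar z$.

We ask what remains of (4) without these hypotheses. Lipschitz functions with prescribed subdifferentials have been constructed in [2, 4], but they are not required to be value functions of (1)–(2), and we shall see that the number of states is a real restriction. Oyama and Takenawa [11] gave programs with a unique solution and a nondifferentiable value function, for objectives that are continuous and differentiable in the parameter. Our examples are coercive control problems with $C^\infty$ data, in which both the subdifferential and the adjoint vector are prescribed.

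We use the terminology of [7]. The Fréchet subdifferential $\hat\partial V(w)$ consists of the $w^*\in W^*$ such that $V(w+h)\ge V(w)+\langle w^*,h\rangle+o(\|h\|)$. For locally Lipschitzian $V$, the set $\partial V(\bar w)$ consists of the weak limits of sequences $w_j^*\in\hat\partial V(w_j)$ with $w_j\to\bar w$. On bounded subsets of $L^\infty=L^\infty([0,1],\mathbb R^k)$, the weak\* topology is metrizable and agrees with the weak topology of $L^q$. The closed convex hull $\overline{\rm co}$ is taken in this topology.

A problem is called *regular* if the following assumptions hold for some $c>0$.

(A1) $g$ is of class $C^1$, the functions $L$ and $\nabla L=(L_x,L_u,L_v)$ are continuous in $(t,x,u,v)$, and $|\nabla L|\le c(1+|x|+|u|+|v|)^{p-1}$.

(A2) $A$, $B$ and $T$ are continuous.

(A3) $g$ is bounded below, and $L\ge c^{-1}|u|^p-c(1+|v|^p)$.

Regular problems satisfy the standing assumptions (H1) and (H2) of [13]. A regular problem is called *smooth* if $g,L$ are of class $C^\infty$ and $A,B,T$ are constant. We work at $\bar w=0$; a translation reduces any $\bar w$ with continuous $\bar\theta$ to this case. Put

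$$\Sigma=\{\theta^*:\ (\alpha^*,\theta^*)\in\partial V(0)\text{ for some }\alpha^*\}.$$

Our main results are the following.

**Theorem 1.1.** (a) *For every regular problem, $\Sigma$ is a nonempty weak\* compact subset of $L^\infty$. The second component of $\xi(\bar z)$ lies in $\overline{\rm co}\,\Sigma$ for every $\bar z\in S(0)$.*

(b) *Let $n\ge k+1$, let $K\subset L^\infty$ be nonempty and weak\* compact, and let $\eta\in\overline{\rm co}\,K$. There are a smooth problem and a solution $\bar z\in S(0)$ such that*

$$\partial V(0)=\{0\}\times K,\qquad \xi(\bar z)=(0,\eta).\tag{5}$$

(c) *There is a nonempty weak\* compact set $K_*\subset L^\infty$, depending only on $k$, such that $\Sigma\ne K_*$ for every regular problem with $n\le k$ and any number of controls.*

**Theorem 1.2.** *If $n\ge k+4$, the problem in Theorem 1.1(b) can be chosen so that $S(w)$ is a singleton for every $w\in W$.*

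Thus, for $n\ge k+4$, part (a) lists all restrictions on $\Sigma$ and the second component of $\xi(\bar z)$, even for smooth problems that are always uniquely solvable. Example 4.1 transfers this failure of (4) to problems satisfying (H3).

The proof of (c) uses continuity in $t$, which [13] does not require. We do not claim that the number $k+4$ is optimal.

Section 2 recalls the relaxed problem and proves Theorem 1.1(a). Section 3 contains the lower bound (c) and the matching construction (b). Theorem 1.2 is proved in Section 4.

## 2. THE OPTIMAL CONTROL PROBLEM AS A RELAXED PROBLEM

The arguments of this section are standard. Fix a regular problem. A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $\mathbb R^m$ with $\iint|u|^p\,d\nu_t\,dt<\infty$. In (1)–(3), replace $u,L,L_x,L_v$ by their $\nu_t$-averages. This defines a trajectory $x$, a cost $F(w,\nu)$, an adjoint arc $y$ and a vector $\xi(w,\nu)$. By (A1) and integration by parts, $F(\cdot,\nu)$ is Fréchet differentiable with derivative $\xi(w,\nu)$.

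We use two consequences of the theory of Young measures [1, 12].

(Y1) $V(w)\le F(w,\nu)$ for every relaxed control $\nu$.

(Y2) If $w_j\to w$ and $\sup_jF(w_j,\nu^j)<\infty$, then a subsequence of $\nu^j$ converges narrowly to a relaxed control $\nu$. Along it, $F(w,\nu)\le\liminf F(w_j,\nu^j)$, the trajectories and adjoint arcs converge uniformly, and $\xi(w_j,\nu^j)\rightharpoonup\xi(w,\nu)$.

Here (Y1) holds because $\nu$ is generated by ordinary controls with equi-integrable $p$-th powers. In (Y2), assumption (A3) bounds the $p$-th moments and gives lower semicontinuity. The derivatives of $L$ pass to the limit because their growth has order $p-1<p$.

It follows that $\mathcal R(w)=\{\nu:F(w,\nu)=V(w)\}$ is nonempty, compact and metrizable. Put $\mathcal R=\mathcal R(0)$. For $\nu\in\mathcal R$, denote the trajectory, the adjoint arc and the second component of $\xi(0,\nu)$ by $x_\nu$, $y_\nu$ and $\theta^*_\nu$. They depend continuously on $\nu$, in the topologies named in (Y2). Finally, let

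$$M(t,x,y)=\operatorname{argmin}_u\big[L(t,x,u,0)-\langle y,B(t)u\rangle\big].$$

This map is upper semicontinuous with nonempty compact values.

**Lemma 2.1.** *For a regular problem, the following assertions hold.*

(a) *$V$ is locally Lipschitzian. If $w^*\in\hat\partial V(w)$, then $w^*=\xi(w,\nu)$ for every $\nu\in\mathcal R(w)$.*

(b) *$\partial V(0)\subset\{\xi(0,\nu):\nu\in\mathcal R\}\subset\overline{\rm co}\,\partial V(0)$.*

(c) *For $\nu\in\mathcal R$ and a.e. $t$, the measure $\nu_t$ is carried by $M(t,x_\nu(t),y_\nu(t))$. These sets lie in a ball independent of $\nu$ and $t$.*

*Proof.* For bounded $w$, the $p$-th moments of the elements of $\mathcal R(w)$ are bounded. Hence $V$ is locally the minimum of equi-Lipschitzian functions $F(\cdot,\nu)$. If $\nu\in\mathcal R(w)$, then $F(\cdot,\nu)$ touches $V$ from above at $w$. This proves (a).

The first inclusion in (b) follows from (a) and (Y2). The touching property also puts $\xi(0,\nu)$ in the Clarke subdifferential, which equals $\overline{\rm co}\,\partial V(0)$ by [7, Theorem 3.57].

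For (c), let $u(t)$ be a measurable selection of $M(t,x_\nu(t),y_\nu(t))$, and let $H_t$ be the function minimized there. The cost of $(1-\varepsilon)\nu_t+\varepsilon\delta_{u(t)}$ has right derivative $\int_0^1(\min H_t-\int H_t\,d\nu_t)\,dt$ at $\varepsilon=0$. This is nonnegative, so $\nu_t$ is carried by the minimizers. The last assertion holds because $x_\nu$ and $y_\nu$ are uniformly bounded. ∎

*Proof of Theorem 1.1(a).* The set $\hat\partial V(w)$ is nonempty for a dense set of $w$ [7, Corollary 2.29], and it is bounded uniformly for $w$ near $0$. Closed balls of $W^*$ are weakly compact and metrizable. Hence $\partial V(0)$ is nonempty and weakly compact. By Lemma 2.1(b) and (c), $\Sigma$ is bounded in $L^\infty$. The assertion about $\xi(\bar z)$ follows from Lemma 2.1(b). ∎

## 3. PROOF OF THE FIRST MAIN RESULT

### 3.1. The lower bound

We show that when $n\le k$, the velocity of an optimal trajectory must follow the oscillations of the corresponding subgradient. The set $K_*$ oscillates so much that two trajectories then meet, and splicing them gives an adjoint vector outside $\overline{\rm co}\,K_*$.

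The intersection is obtained by rescaling a configuration that reproduces itself. This scheme goes back to work on intersections of Cantor sets by Newhouse [10] and by Moreira and Yoccoz [9].

In this subsection $|\cdot|$ is the maximum norm. Put $\kappa=16^{-k}$. Choose an integer $b$, with $N=3b$, and then an integer $h$, so large that

$$\big(\kappa(2N+1)^{-k}\big)^{2/b}\ge\tfrac78,\qquad (h+2N)^k<\tfrac32h^k .\tag{6}$$

Put $\delta=1/(2N)$ and $\mathcal A=\{1,\dots,h\}^k$. Let $\Omega$ be the compact space of all maps from the nonempty finite words over $\{1,\dots,b\}$ into $\mathcal A$, with the uniform product measure. We identify $\Omega$ with $(\mathcal A\times\Omega)^b$ and write $\omega=(a_i,\omega_i)_{i\le b}$.

A *copy* of a function on an interval is its composition with the increasing affine map of that interval onto $[0,1]$. Define $\phi_\omega:[0,1]\to\mathbb R^k$ recursively. Divide $[0,1]$ into $N$ equal intervals. On those numbered $3i-2$, $3i-1$ and $3i$, let $\phi_\omega$ be, respectively,

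$$a_i,\qquad\text{a copy of }\phi_{\omega_i},\qquad -a_i .$$

After $j$ steps, $\phi_\omega$ is defined outside a set of measure $3^{-j}$. Thus $|\phi_\omega|\le h$, $\int_0^1\phi_\omega=0$, and $\omega\mapsto\phi_\omega$ is continuous into $L^1$.

Call a set $X$ of Lipschitzian arcs $[0,1]\to\mathbb R^k$ *thick* if the set

$$\{\omega:\ |x(0)|\le1\text{ and }\|\dot x-\phi_\omega\|_\infty\le\delta\text{ for some }x\in X\}\tag{7}$$

has outer measure at least $\kappa$. We shall twice use the fact that, in a finite product of probability spaces, the outer measure of a set is at most the product of the outer measures of its projections.

**Lemma 3.1.** *If $X_1$ and $X_2$ are thick, then*

$$d(X_1,X_2):=\inf\{|x_1(t)-x_2(t)|:\ x_1\in X_1,\ x_2\in X_2,\ t\in[0,1]\}=0 .$$

*Proof.* Any two thick sets satisfy $d\le2$. It therefore suffices to find thick sets $X_1',X_2'$ with $d(X_1,X_2)\le d(X_1',X_2')/N$.

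For $r=1,2$ and each $\omega$ in the set (7) for $X_r$, select a corresponding arc $x$ and round $Nx(0)$ to a nearest point of $\{-N,\dots,N\}^k$. Some point $o_r$ is obtained on a set $\mathcal F_r$ of outer measure at least $\kappa(2N+1)^{-k}$.

By (6), there is an index $i\le b$ such that the $i$-th projections of both $\mathcal F_1$ and $\mathcal F_2$ have outer measure at least $7/8$ in $\mathcal A\times\Omega$. Let $\mathcal A_r$ consist of the $a\in\mathcal A$ over which the section of this projection of $\mathcal F_r$ has outer measure at least $1/2$. Then $\mathcal A_r$ has at least $\frac34h^k$ points. Both sets $\mathcal A_r+o_r$ lie in $\{1-N,\dots,h+N\}^k$, so by (6) they have a common point $z$.

Put $\tau=(3i-2)/N$ and

$$X_r'=\{t\mapsto Nx(\tau+t/N)-z:\ x\in X_r\}.$$

Let $\omega\in\mathcal F_r$ have $a_i=z-o_r$, and let $x$ be its selected arc. Since $N\int_0^\tau\phi_\omega=a_i$, we get

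$$|Nx(\tau)-z|\le|Nx(0)-o_r|+N\delta\le1 .$$

The derivative of the rescaled arc is within $\delta$ of $\phi_{\omega_i}$. These $\omega_i$ fill a set of outer measure at least $1/2\ge\kappa$. Hence $X_1'$ and $X_2'$ are thick, and the required inequality holds by their definition. ∎

We now define $K_*$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. For $\ell\ge1$, divide $[\frac14,\frac34]$ into $\ell$ equal *cells*. For $\boldsymbol\omega=(\omega^1,\dots,\omega^\ell)\in\Omega^\ell$, define $\Phi_{\boldsymbol\omega}$ as follows:

- on the first half of the $r$-th cell, it is a copy of $\phi_{\omega^r}$;
- on the second half of each cell, it takes the values $\pm\mathbf e_1,\dots,\pm\mathbf e_k$ on $2k$ equal subintervals;
- outside $[\frac14,\frac34]$, it vanishes.

Split the integers $j\ge5$ into consecutive blocks $\mathcal J_1,\mathcal J_2,\dots$, where $\mathcal J_\ell$ has $5^{k\ell}$ elements. For $j\in\mathcal J_\ell$, put

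$$\chi_j=\mathbf 1_{[0,1/j]\cup[1-1/j,1]}\,\mathbf e_1,\qquad K_j=\{\chi_j+\Phi_{\boldsymbol\omega}:\boldsymbol\omega\in\Omega^\ell\},\qquad K_*=\{0\}\cup\bigcup_{j\ge5}K_j .$$

The sets $K_j$ are compact and uniformly bounded. Their elements tend weak\* to $0$ as $j\to\infty$, since $\Phi_{\boldsymbol\omega}$ has mean zero on each cell. So $K_*$ is weak\* compact. Every $f\in\overline{\rm co}\,K_*$ has two properties.

(P1) $f(t)=f(1-t)$ for a.e. $t\in[0,\frac14]$.

(P2) If $f=0$ on $[\frac34,1]$, then $f=0$.

The first is clear. For the second, $f$ is the barycenter of a probability measure on $K_*$, and the functional $f\mapsto\int_{3/4}^1\langle f,\mathbf e_1\rangle$ is positive on $K_*\setminus\{0\}$.

*Proof of Theorem 1.1(c).* Suppose that a regular problem with $n\le k$ has $\Sigma=K_*$. By Lemma 2.1(b),

$$K_*\subset\{\theta^*_\nu:\nu\in\mathcal R\}\subset\overline{\rm co}\,K_* .\tag{8}$$

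The sets $\mathcal R_j=\{\nu\in\mathcal R:\theta_\nu^*\in K_j\}$ are compact. So is the set $\mathcal R_\infty$ of limits of sequences $\nu^i\in\mathcal R_{j_i}$ with $j_i\to\infty$.

*Step 1. For $j\ne j'$,*

$$\min\{|x_\nu(\tau)-x_{\nu'}(\tau)|:\ \nu\in\mathcal R_j,\ \nu'\in\mathcal R_{j'},\ \tfrac14\le\tau\le\tfrac34\}>0.\tag{9}$$

Suppose that $x_\nu(\tau)=x_{\nu'}(\tau)$. The two controls obtained by exchanging $\nu$ and $\nu'$ after time $\tau$ have costs adding up to $2V(0)$, so both are optimal. Let $\tilde\nu$ be the one that starts with $\nu$.

The adjoint equation is solved backwards, so $\theta^*_{\tilde\nu}=\chi_{j'}$ on $[\frac34,1]$. By (8) and (P1), the same holds on $[0,\frac14]$. But on $[0,\frac14]$ we also have $\theta^*_{\tilde\nu}=\chi_j+T^T(y_\nu-y_{\tilde\nu})$. Thus $\chi_{j'}-\chi_j$ agrees a.e. on $[0,\frac14]$ with a continuous function, which is false.

*Step 2. We have $n=k$. Moreover, for each $\nu\in\mathcal R_\infty$ there are an open neighborhood $O\subset\mathcal R$, an open interval $J\subset[\frac14,\frac34]$, an invertible matrix $D$ and a vector $\beta$ such that*

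$$|D\dot x_{\nu'}(t)+\beta-\theta^*_{\nu'}(t)|\le\delta\quad\text{for all }\nu'\in O\text{ and a.e. }t\in J.\tag{10}$$

Put

$$G(t,x,y,u)=\big(A(t)x+B(t)u,\ L_v(t,x,u,0)-T^T(t)y\big),$$
$$Z(t,x,y)={\rm co}\,G\big(t,x,y,M(t,x,y)\big).$$

The map $Z$ is upper semicontinuous with compact values. By Lemma 2.1(c),

$$(\dot x_{\nu'}(t),\theta^*_{\nu'}(t))\in Z(t,x_{\nu'}(t),y_{\nu'}(t))\quad\text{a.e., for every }\nu'\in\mathcal R.\tag{11}$$

Fix $\nu\in\mathcal R_\infty$, so that $\theta_\nu^*=0$. Let $Z_t=Z(t,x_\nu(t),y_\nu(t))-(\dot x_\nu(t),0)$. Let $\lambda_t$ be the image of $\nu_t$ under $G(t,x_\nu(t),y_\nu(t),\cdot)-(\dot x_\nu(t),0)$. For a.e. $t$, it is carried by $Z_t$ and has barycenter $0$. We claim that, for a.e. $t\in[\frac14,\frac34]$,

$$Z_t\cap(\{0\}\times\mathbb R^k)=\{0\},\tag{12}$$

$$\int|\langle e,\zeta_2\rangle|\,d\lambda_t(\zeta_1,\zeta_2)\ge\frac{|e|}{2k}\quad\text{for all }e\in\mathbb R^k.\tag{13}$$

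For (12), it suffices to show that every measurable selection $(0,f(t))$ of the left side vanishes. By Carathéodory's theorem and measurable selection, $(\dot x_\nu(t),f(t))$ is the average of $G$ under a measurable family $\nu'_t$ carried by $M(t,x_\nu(t),y_\nu(t))$. Replace $\nu_t$ by $\nu'_t$ on an interval $E\subset[\frac14,\frac34]$. The trajectory is unchanged. So is the cost, because $L-\langle y_\nu,Bu\rangle$ is constant on $M$.

The resulting control $\tilde\nu$ is therefore optimal, and

$$\theta^*_{\tilde\nu}=\mathbf 1_Ef+T^T(y_\nu-y_{\tilde\nu}).$$

This function vanishes on $[\frac34,1]$, hence everywhere by (8) and (P2). Thus $\mathbf 1_Ef$ agrees a.e. with a continuous function for every such interval $E$. This forces $f=0$.

For (13), take $\nu^i\in\mathcal R_{j_i}$ converging to $\nu$, with $j_i\to\infty$. On every cell, the mean of $|\langle e,\theta^*_{\nu^i}\rangle|$ is at least $|e|/(2k)$, owing to the second half of the cell. By Jensen's inequality and narrow convergence, the left side of (13) has mean at least $|e|/(2k)$ on every subinterval of $[\frac14,\frac34]$. Using a countable dense set of vectors $e$, we obtain (13).

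Fix $t_0\in(\frac14,\frac34)$ at which all these properties hold. Let $\Lambda$ be the linear span of the support of $\lambda_{t_0}$. A barycenter lies in the relative interior of the convex hull of the support, so $Z_{t_0}$ contains a neighborhood of $0$ in $\Lambda$. The projection $\Lambda\to\mathbb R^n$ is injective by (12), and the projection $\Lambda\to\mathbb R^k$ is surjective by (13). Hence $n=k$, and $\Lambda$ is the graph of an invertible matrix $D$.

Given $\zeta\in Z_{t_0}$, choose $\zeta'\in\Lambda$ with the same first component. For small $\varepsilon>0$ we have $-\varepsilon\zeta'\in Z_{t_0}$, and convexity gives $\frac{\varepsilon}{1+\varepsilon}(\zeta-\zeta')\in Z_{t_0}$. By (12), $\zeta=\zeta'$. Thus $Z_{t_0}\subset\Lambda$. Now (10), with $\beta=-D\dot x_\nu(t_0)$, follows from (11) and the upper semicontinuity of $Z$.

*Step 3. Two families of optimal trajectories meet.*

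Cover $\mathcal R_\infty$ by finitely many of the sets $O$. They also cover $\mathcal R_j$ for all large $j$. Take $\ell$ large, put $R=\lfloor\sqrt\ell\rfloor$, and fix $R$ consecutive cells in each of the associated intervals $J$.

For $j\in\mathcal J_\ell$ and $\nu\in\mathcal R_j$, select a member $O$ of the cover containing $\nu$, and put

$$Y_\nu(t)=4\ell\,(Dx_\nu(t)+\beta t).$$

The *type* of $\nu$ consists of $O$ and the coordinatewise integer parts of $Y_\nu$ at the left endpoints of the $R$ cells. We have $|Y_\nu|\le{\rm const}\cdot\ell$. By (10), the increment of $Y_\nu$ across one of these cells is at most $2\delta<1$. So, for large $\ell$, the number of types is at most

$${\rm const}\cdot\ell^k3^{kR}\le4^{kR}.$$

By (8), for each $j\in\mathcal J_\ell$ there is a type whose members produce $\theta_\nu^*=\chi_j+\Phi_{\boldsymbol\omega}$ for all $\boldsymbol\omega$ in a set $\mathcal F_j\subset\Omega^\ell$ of outer measure at least $4^{-kR}$. Since $5^{k\ell}>4^{kR}$, two indices $j\ne j'$ share this type. For one of its $R$ cells, the corresponding projections of both $\mathcal F_j$ and $\mathcal F_{j'}$ have outer measure at least $16^{-k}=\kappa$.

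Let $\tau$ be the left endpoint of that cell, and let $z$ be the integer part recorded there. Consider the arcs

$$t\mapsto Y_\nu\big(\tau+t/(4\ell)\big)-z,\qquad t\in[0,1],$$

for $\nu$ of this type. By (10), those with $\nu\in\mathcal R_j$ form a thick set, and so do those with $\nu\in\mathcal R_{j'}$. Since $D$ is invertible, Lemma 3.1 contradicts (9). ∎

### 3.2. The construction

We return to the Euclidean norm. A *penalty* for a closed subset of a Euclidean space is a bounded nonnegative $C^\infty$ function with bounded gradient whose zero set is exactly that subset. A sum of small bump functions provides one. Off the subset, it can be kept below any given function that is locally bounded away from zero there.

As in [4], we use a Cantor set in one coordinate to label a compact family.

*Proof of Theorem 1.1(b).* We may take $n=k+1$, since further states can be kept constant and left out of the cost. Write $x=(s,z)$ and $u=(u_0,u_1)$ in $\mathbb R\times\mathbb R^k$. The state equation is $\dot x=u$.

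*Step 1. The reference trajectories.* Let $a>0$ bound $K$ in $L^\infty$, and put $a'=3a+2$. Let $C_0\subset[1,2]$ be a Cantor set, and let $c\mapsto f_c$ be a continuous map of $C_0$ onto $K$ [5, Theorem 4.18]. Enumerate the bounded gaps of $C_0$, with left endpoints $c_j'$ and midpoints $c_j$. Let $r_j$ be the $j$-th Rademacher function times $\mathbf e_1$. Put

$$f_{c_j}=f_{c_j'}-(2a+2)r_j,\qquad f_0=\eta,\qquad f_{-c}=f_c .$$

Then $c\mapsto f_c$ is weak\* continuous on the compact, totally disconnected set

$$C=\{0\}\cup\pm C_0\cup\{\pm c_j:j\ge1\}.$$

Also $\|f_c\|_\infty\le a'$, and

$$\langle f_c,r_j\rangle\le-a-2\ \text{ if }|c|=c_j,\qquad \langle f_c,r_j\rangle\ge-a\ \text{ otherwise}.\tag{14}$$

Let $x^c(t)=(ct,\int_0^tf_c)$, and let $\Gamma^c$ be its graph. The union $\Gamma=\bigcup_{c\in C}\Gamma^c$ is compact.

*Step 2. The running cost.* Choose the following smooth functions.

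- $Q(t,x)$ is a penalty for $\Gamma^0\cup\{|s|\ge t\}$, and $Q_1(t,s)$ is a penalty for $\{|s|\ge t\}$.
- $\rho:\mathbb R^k\to\mathbb R^k$ has compact support and is the identity on the ball of radius $a'+1$.
- $\varphi:\mathbb R^k\to[0,\infty)$ is convex on that ball and constant outside a larger one. It vanishes for $|u_1|\le a$ and is at least $1$ for $|u_1|\ge a+1$.
- $\psi$ vanishes on $[0,a']$, has $\psi''>0$ on $(a',\infty)$, and has $\psi''(r)$ proportional to $r^{p-2}$ for large $r$.

With a penalty $P$ for $\Gamma$, to be fixed below, put

$$L=P(t,x)+Q(t,x)+Q_1(t,s)\varphi(u_1)+\psi(|u_0|)+\psi(|u_1|)+\langle\rho(u_1),\rho(v)\rangle .$$

The terms involving $\varphi$ and $\rho$ can fail to be convex in $u_1$ only on a compact annulus, where $\psi(|u_1|)$ has positive definite Hessian. Multiplying $\psi$ by a large constant, we make $L$ convex in $u$.

Let $\mathcal X$ be the set of arcs $x=(s,z)\in W^{1,p}$ with $\|x-x^0\|_\infty\le\frac12$ and $\int_0^1[\psi(|\dot s|)+\psi(|\dot z|)]\le1$. For $x\in\mathcal X$, put $E_x=\{t:|\dot z(t)|>a+1\}$ and

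$$\Delta(x)=2\|x-x^0\|_\infty+2a|E_x|,\qquad \Pi(x)=\int_0^1\big[Q(t,x)+Q_1(t,s)\varphi(\dot z)\big]dt .$$

We claim that $\Pi(x_i)\to0$ implies $\Delta(x_i)\to0$. The set $\mathcal X$ is relatively compact for uniform convergence, and $Q$ vanishes along every limit $x$ of a subsequence of $x_i$. Hence

$$\{t\in(0,1]:|s(t)|<t\}=\{t\in(0,1]:x(t)=x^0(t)\}.$$

This set is open and closed in $(0,1]$ and contains $1$, so $x=x^0$. It follows that $\int_{E_{x_i}}Q_1(t,0)\,dt\to0$. As $Q_1(t,0)>0$ for $t>0$, we get $|E_{x_i}|\to0$, which proves the claim.

Consequently, there is a nondecreasing function $\varpi$, with $\varpi(0)=0$ and $\varpi(r)>0$ for $r>0$, such that

$$\Pi(x)\ge\varpi(\Delta(x))\quad\text{for all }x\in\mathcal X.\tag{15}$$

Fix $P$ so that $P\le\frac12\varpi({\rm dist}(\cdot,\Gamma))$.

*Step 3. The terminal cost.* Let $F_0$ be the relaxed cost with $g=0$. Then $F_0(0,\cdot)\ge0$, with equality for every control $\dot x^c$. Conversely, suppose that $F_0(0,\nu)=0$. Then $\nu_t$ is carried by $\{|u_1|\le a'\}$, and the graph of the trajectory lies in $\Gamma$. The continuous function $s(t)/t$ takes its values in $C$, so it is constant. The trajectory is therefore some $x^c$.

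For each $j$ there is $\varepsilon_j\in(0,1/j)$ such that, with $w_j=(0,\varepsilon_jr_j)$,

$$F_0(w_j,\nu)\le-(a+1)\varepsilon_j\quad\Longrightarrow\quad\big||s(1)|-c_j\big|<1/j.\tag{16}$$

Indeed, for $0<\varepsilon<1$,

$$F_0((0,\varepsilon r_j),\nu)=F_0(0,\nu)+\varepsilon\iint\langle\rho(u_1),r_j(t)\rangle\,d\nu_t\,dt .$$

If there were counterexamples with $\varepsilon\to0$, their costs $F_0(0,\nu)$ would tend to $0$. By (Y2), they would have a limit trajectory $x^c$ with $\langle f_c,r_j\rangle\le-a-1$ and $|c|\ne c_j$. This contradicts (14).

Put $C'=\{0\}\cup\pm C_0$ and $g(x)=\gamma(s)$, where $\gamma$ is a penalty for $C'$ with

$$\gamma\le\tfrac12\varpi({\rm dist}(\cdot,C')),\qquad \gamma(c_j)\le\varepsilon_j\ \text{ for all }j .$$

We have now defined a smooth problem. By convexity, the barycenter of an optimal relaxed control is optimal, so $S(w)\ne\emptyset$ for every $w$.

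We have $V(0)=0$, and each $\nu\in\mathcal R$ has a trajectory $x^c$ with $c\in C'$. The nonnegative functions $g$ and $L(t,\cdot,\cdot,0)$ vanish along $\nu$, and so do their gradients. Hence

$$y_\nu=0,\qquad\xi(0,\nu)=(0,f_c).\tag{17}$$

In particular, $\bar z=(x^0,\dot x^0)\in S(0)$ has adjoint vector $(0,\eta)$. By Lemma 2.1(b), $\partial V(0)\subset\{0\}\times(K\cup\{\eta\})$.

*Step 4. Every point of $K$ occurs.* Testing with $x^{c_j}$ and using (14) gives $V(w_j)\le-(a+1)\varepsilon_j$. Since $g\ge0$, the conclusion of (16) holds on $\mathcal R(w_j)$. By (Y2), it holds on $\mathcal R(w)$ for all $w$ near $w_j$. Choose such a point $w_j'$, within $1/j$ of $w_j$, with $\hat\partial V(w_j')\ne\emptyset$. Take $\nu^j\in\mathcal R(w_j')$.

Given $c\in C_0$, pass to a subsequence along which $c_j\to c$ and $\nu^j$ converges. The limit belongs to $\mathcal R$ and has trajectory $x^{\pm c}$. By Lemma 2.1(a), (Y2) and (17), we get $(0,f_c)\in\partial V(0)$.

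*Step 5. If $\eta\notin K$, then $\eta$ does not occur.* We first show that an optimal trajectory $x\in\mathcal X$, for any parameter $(\alpha,\theta)$, can be replaced by an optimal trajectory $\tilde x=(\tilde s,\tilde z)$ with $|\tilde s(1)|\ge1$.

Put $E'=[0,1]\setminus E_x$. Since $\eta\in\overline{\rm co}\,K$, there is $c\in\pm C_0$ with

$$\int_{E'}\langle f_c-\eta,\rho(\theta)\rangle\,dt\le0,\qquad c\,s(0)\ge0 .$$

Define

$$\tilde s(t)=s(0)+ct,\qquad\tilde z(t)=z(t)+\int_0^t\mathbf 1_{E'}(f_c-\eta).$$

We compare the costs term by term.

- Since $|\tilde s(t)|\ge t$, the terms with $Q$ and $Q_1$ vanish along $\tilde x$. This saves $\Pi(x)$.
- We have $|c|\le a'$. The derivatives of $z$ and $\tilde z$ agree on $E_x$ and are both bounded by $a'$ on $E'$. So the integrals of the terms with $\psi$ and $\rho$ do not increase.
- We have $\|\tilde x-x^c\|_\infty\le\Delta(x)$. By (15), the terms $P$ and $\gamma$ together cost at most $\varpi(\Delta(x))\le\Pi(x)$ along $\tilde x$.

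Thus $\tilde x$ is optimal.

Now suppose that $w^i\to0$ and that $w_i^*\in\hat\partial V(w^i)$ converge weakly to $(0,\eta)$, with $\eta\notin K$. By Lemma 2.1(a), (Y2) and (17), optimal trajectories $x_i$ for $w^i$ converge uniformly to $x^0$. Their $\psi$-terms cost at most $V(w^i)+{\rm const}\cdot\|w^i\|\to0$, so $x_i\in\mathcal X$ for large $i$. The replacements $\tilde x_i$ are also optimal, so they too converge to $x^0$. This contradicts $|\tilde s_i(1)|\ge1$, and (5) is proved. ∎

## 4. PROOF OF THE SECOND MAIN RESULT

We add three states whose cost can vanish only when the original trajectory is a selected one. The alternating velocities below come from the classical nonexistence example of Bolza and Young.

We use two theorems of Lusin and Souslin on Polish spaces [5, Theorem 13.7 and Corollary 15.2]. Every Borel set is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$. Injective Borel maps carry Borel sets to Borel sets.

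**Lemma 4.1.** *Let $\mathcal G$ be a nonempty Borel subset of $L^p([0,1],\mathbb R^d)$. There is a closed set*

$$\mathcal Z\subset[0,1]\times\mathbb R^3\times\{\upsilon\in\mathbb R^3:|\upsilon|\le15\}\times\mathbb R^d$$

*such that, for every $\zeta\in L^p([0,1],\mathbb R^d)$ and $e_0\in\mathbb R^3$, the problem*

$$(t,e(t),\dot e(t),\zeta(t))\in\mathcal Z\ \text{ a.e.},\qquad e(0)=e_0,\tag{18}$$

*has exactly one absolutely continuous solution if $\zeta\in\mathcal G$, and none otherwise.*

*Proof.* Take a homeomorphism $\iota:\mathbb R^d\to(0,1)^d$ and a continuous surjection $\pi:[0,1]\to[0,1]^d$. Put

$$\hat\zeta(t)=\min\pi^{-1}\big(\iota(\zeta(t))\big).$$

The map $\zeta\mapsto\hat\zeta$ is injective, with values in the weak\* compact metrizable space $\mathbb B=\{h\in L^\infty(0,1):0\le h\le1\}$. It is Borel, since by Fatou's lemma the integral of $\hat\zeta$ over any interval is lower semicontinuous in $\zeta$. Hence

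$$\mathcal Y=[0,1)^3\times\{\hat\zeta:\zeta\in\mathcal G\}$$

is a Borel subset of $[0,1]^3\times\mathbb B$.

Map the Cantor set $\mathbf C$ continuously onto $[0,1]^3\times\mathbb B$. The least points of the fibers over $\mathcal Y$ form a Borel set. Write it as a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$. Let $C$ be the closure of the graph of that injection in $(\mathbb N\cup\{\infty\})^{\mathbb N}\times\mathbf C$. The points of $C$ with no infinite entry are exactly the points of the graph.

The space $C$ is compact, metrizable and zero-dimensional, so we may regard it as a totally disconnected subset of $[0,\frac12]$. We have obtained continuous maps

$$c\mapsto a(c)\in[0,1]^3,\qquad c\mapsto h_c\in\mathbb B,\qquad c\mapsto n_j(c)\in\{1,2,\dots,\infty\}\quad(j\ge0)$$

such that $c\mapsto(a(c),h_c)$ is a bijection of $C_1=\{c:n_j(c)<\infty\text{ for all }j\}$ onto $\mathcal Y$.

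We attach an arc $e^c$ to each $c\in C$. Put $I_j=[2^{-j-1},2^{-j}]$. On $I_j$, let $\sigma_c$ alternate between $3$ and $-3$ on $2n_j(c)$ equal subintervals if $n_j(c)<\infty$, and let it vanish otherwise. Then $c\mapsto\sigma_c$ is weak\* continuous. Put

$$e_3^c(t)=a_3(c)+\int_0^t(h_c+\sigma_c).$$

The other two coordinates take turns in storing $c$. For $i=1,2$, choose locally constant functions $N_{ij}:C\to\mathbb Z$ with $|2^ja_i-N_{ij}|\le1$. Put

$$e_i^c=2^{-j}\big(N_{ij}(c)+c\big)\quad\text{on }I_j,\ \text{ whenever }j\equiv i\pmod2 .$$

Interpolate affinely between these intervals, extend $e_1^c$ as a constant over $I_0$, and put $e_i^c(0)=a_i(c)$. The displayed value is within $2^{1-j}$ of $a_i(c)$, so the slopes are at most $10$. Thus $|\dot e^c|\le15$, and $(t,c)\mapsto e^c(t)$ is continuous.

The map $(t,c,l)\mapsto(t,e^c(t)+l)$ is proper on $[0,1]\times C\times\mathbb Z^3$, so its image $\mathcal Z_0$ is closed. It is injective for $t>0$: on $I_j$, the number $c$ is the fractional part of $2^j(e_i^c(t)+l_i)$, where $i\equiv j\pmod 2$. Its inverse is therefore continuous for $t>0$. Since $C\times\mathbb Z^3$ is totally disconnected, every continuous arc with graph in $\mathcal Z_0$ has the form $e^c+l$.

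Let $\mathcal Z$ consist of the points $(t,e,\upsilon,\zeta)$ such that $(t,e)\in\mathcal Z_0$, $|\upsilon|\le15$, and

$$\upsilon_3=r\pm3\quad\text{for some }r\in[0,1]\text{ with }\pi(r)=\iota(\zeta).$$

This set is closed. If $n_j(c)=\infty$, then $\dot e^c_3\in[0,1]$ on $I_j$, which is not allowed. So $e^c+l$ satisfies the inclusion in (18) exactly when $c\in C_1$ and $\pi\circ h_c=\iota\circ\zeta$. For $c\in C_1$, the last equality is equivalent to $\zeta\in\mathcal G$ and $h_c=\hat\zeta$.

Finally, the condition $e_0=a(c)+l$ determines $a(c)\in[0,1)^3$ and $l$. So exactly one pair $(c,l)$ solves (18) if $\zeta\in\mathcal G$, and none does otherwise. ∎

*Proof of Theorem 1.2.* As before, we may take $n=k+4$. Start with the problem of Section 3.2, which has $k+1$ states.

By (Y2) and convexity, its optimal trajectories define an upper semicontinuous map of $w$ with nonempty compact values in the space of continuous arcs. The Kuratowski–Ryll-Nardzewski theorem [5, Theorem 12.13] gives a Borel selection $w\mapsto x_w$. Redefine it to be $x^0$ at $w=0$. The map $w=(\alpha,\theta)\mapsto(x_w,\theta)$ is Borel and injective, so its range $\mathcal G$ is a Borel subset of $L^p([0,1],\mathbb R^{2k+1})$.

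Let $P_1$ be a penalty for the set $\mathcal Z$ of Lemma 4.1. Let $\psi_1\ge0$ be smooth, zero on $[0,15]$, and equal to $r^p$ for large $r$. Add the state equation $\dot e=\upsilon$ in $\mathbb R^3$, and replace $L$ by

$$L(t,x,u,v)+P_1\big(t,e,\upsilon,(x,v)\big)+\psi_1(|\upsilon|).$$

The new problem is smooth, and the added cost is nonnegative. For any parameter $(\alpha,e_0,\theta)$, this cost vanishes exactly when $x=x_{(\alpha,\theta)}$ and $e$ is the corresponding solution of (18). Therefore the new problem has exactly one solution, and its value is $V(\alpha,\theta)$. In particular, its subdifferential at $0$ is $\{0\}\times K$.

The gradients of the added terms vanish on their zero sets. So the solution at $0$ still has adjoint arc $0$ and adjoint vector $(0,\eta)$. ∎

**Remark 4.2.** Nonconvexity in the control cannot be avoided in Theorem 1.2. Suppose that a regular problem has $L$ convex in $u$ and $S(0)=\{(\bar x,\bar u)\}$. Every $\nu\in\mathcal R$ then has barycenter $\bar u$. For a.e. $t$, the nonnegative function

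$$(x,v)\mapsto\int L(t,x,u,v)\,d\nu_t(u)-L(t,x,\bar u(t),v)$$

vanishes at $(\bar x(t),0)$, and so does its gradient. Thus $\xi(0,\nu)=\xi(\bar z)$, and $\partial V(0)=\{\xi(\bar z)\}$ by Lemma 2.1(b) and Theorem 1.1(a).

**Example 4.1.** We show that condition (H3) of [13] does not restore (4). Apply Theorem 1.2 with $k=1$, $\eta=0$, and $K$ consisting of the constant functions $1$ and $-1$. This gives a problem with state equation $\dot x=u$ in $\mathbb R^5$ and data $g,L$. For $\theta\in L^p([0,1],\mathbb R^5)$, consider

$$g(x(1))+\int_0^1L(t,x,u+\theta,\theta_1)\,dt\longrightarrow\inf,\qquad\dot x=u+\theta,\quad x(0)=\alpha .$$

This problem is smooth and has $T=I$, so it satisfies (H1)–(H3) of [13]. Taking $u+\theta$ as the new control shows that it has exactly one solution for every parameter, and that its value is the previous value at $(\alpha,\theta_1)$. Along its solution $\bar z$ at $0$ we have $y=0$ and $L_u=0$. Hence

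$$\partial V(0)=\{(0,\mathbf e_1),\,(0,-\mathbf e_1)\},\qquad\xi(\bar z)=(0,0).$$

For this problem, the adjoint conditions of [13, Theorem 1.1] are neither necessary nor sufficient for a vector to be a Mordukhovich subgradient.
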